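# MINIMIZING A CONVEX POLYNOMIAL OF FIXED DEGREE ON A POLYHEDRON: EXACT ANSWERS FOR RATIONAL DATA IN POLYNOMIALLY MANY ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**1.** We apply one minimization of an augmented Lagrangian function on the positive orthant to convex polynomial programs of fixed degree with linear constraints. For rational data, the optimal value is compared exactly with any given rational number, and the support of the least-norm solution is found. The number of arithmetic operations is polynomial in the input length. No nondegeneracy is assumed. The bound uses the recent strongly polynomial algorithm for linear programming (LP).

Operations are counted at unit cost, and intermediate numbers may be exponentially long. For every fixed degree bound of at least four, we prove that the comparison problem is equivalent to PosSLP, the problem that characterizes this model of computation.

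Consider the problem

$$f_*=\inf_{x\in X}f(x),\qquad X=\{x\in\mathbb R^n_+ : Ax=b\}. \tag{1}$$

Here $A$ is an $m\times n$ matrix, $n\ge2$, and $f$ is a polynomial of degree at most $d$ that is convex on all of $\mathbb R^n$. The number $d\ge2$ is fixed. Convexity is assumed and is not tested. If (1) is solvable, $x_*$ denotes its solution of least Euclidean norm.

With the augmented Lagrangian function

$$H(x,u,\varepsilon)=f(x)+u^\top(b-Ax)+\frac{\|b-Ax\|^2}{2\varepsilon}$$

we associate the auxiliary problem

$$\min_{x\in\mathbb R^n_+}p_\mu(x),\qquad p_\mu(x)=H(x,0_m,\mu^2)+\mu\|x\|^2,\quad \mu>0. \tag{2}$$

For an LP with a unique solution, [1] gives the interval of $\varepsilon$ in which one minimization of $H$ yields an exact answer. Problem (2) also determines exact answers for small $\mu$. However, the guaranteed $\mu$ and the required accuracy are of order $2^{-K}$ with $K$ exponential in the input length. Linear convergence is too slow for this, and Newton's method converges only linearly even for $x^4$.

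The main step, Theorem 1, reaches accuracy $2^{-K}$ by a number of quadratic minimizations that is polynomial in $n$ and $\log K$. The idea is as follows. Away from polynomially many exceptional levels, a convex polynomial nearly satisfies an Euler identity centred at the unknown solution. Such an identity can be recovered by linear least squares. Its centre locates the solution in the directions where the polynomial is not nearly quadratic, and one quadratic minimization handles the other directions.

Logarithms are binary. The constants in $O(\cdot)$ depend only on $d$. For a polynomial $F$, let $\|F\|$ be the Euclidean norm of its coefficient vector, let $[F]$ be its part of degree at least two, and let $\partial_vF=v^\top\nabla F$. A monomial of degree at most $d$ involves at most $d$ variables. Hence each coefficient of a polynomial of such degree is $O(1)$ times its maximum modulus on the unit ball.

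**2.** In Sections 2 and 3, $Z\subset\mathbb R^n$ is any closed convex set containing $0_n$, and $K\ge n$ is a given integer. The real polynomial $p$ satisfies

$$\deg p\le d,\qquad \|p\|\le2^K,\qquad \nabla^2p(x)\succeq2^{-K}I\quad\text{for all }x\in\mathbb R^n. \tag{3}$$

Let $\bar x$ minimize $p$ on $Z$, and put $\gamma(x)=p(x)-p(\bar x)$. All iterates will satisfy $x\in Z$ and $p(x)\le p(0_n)$. Consequently $\|x\|$ and $\gamma(x)$ are at most $2^{O(K)}$.

A *quadratic subproblem* is the minimization on $Z$, to within $2^{-K'}$ in value, of a quadratic function satisfying (3) with some $K'=O(K)$ in place of $K$. *Polynomial cost* means a number of operations $+,-,\times,/$ and comparisons that is polynomial in $n$ and $\log K$. Powers of two are computed by repeated squaring, and their exponents are searched by bisection.

Write

$$B_x(v)=p(x+v)-p(x)-\nabla p(x)^\top v=\sum_{k=2}^dB_{x,k}(v),$$

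where $B_{x,k}$ is homogeneous of degree $k$. The optimality of $\bar x$ gives

$$B_{\bar x}(x-\bar x)\le\gamma(x),\qquad x\in Z. \tag{4}$$

**Lemma 1.** *There is $c\ge1$, depending only on $d$, such that for all $x,u,v\in\mathbb R^n$ and $\lambda\in\mathbb R$*

$$|B_{x,k}(v)|\le cB_x(v),\qquad B_x(\lambda v)\le c\max(\lambda^2,|\lambda|^d)B_x(v), \tag{5}$$

$$B_{x+u}(v)\le c\bigl(B_x(u)+B_x(v)\bigr),\qquad B_x(v)\le c\bigl(B_x(u)+B_{x+u}(v)\bigr). \tag{6}$$

**Proof.** On $[0,1]$ the polynomial $s\mapsto B_x(sv)$ lies between $0$ and $B_x(v)$. This bounds its coefficients and proves (5). By convexity and (5), $B_x(u\pm v)=O(B_x(u)+B_x(v))$. The first inequality of (6) now follows from

$$B_{x+u}(v)+B_{x+u}(-v)=B_x(u+v)+B_x(u-v)-2B_x(u).$$

In particular, $B_{x+u}(-u)=O(B_x(u))$. Exchanging $x$ and $x+u$ gives the second inequality. $\square$

**Lemma 2.** *There is $\kappa=n^{O(1)}$ with the following property. Given an iterate $x$ and an integer $t$ with $|t|=O(K)$, one can find at polynomial cost a matrix $E$ such that $F(y)=2^tB_x(Ey)$ satisfies*

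$$F(y)\le1\ \text{ if }\|y\|\le1,\qquad F(y)>1\ \text{ if }\|y\|\ge\kappa. \tag{7}$$

*Moreover, $\|E\|,\|E^{-1}\|\le2^{O(K)}$.*

**Proof.** The symmetric convex body $S=\{v:B_x(\pm v)\le2^{-t}\}$ lies between two balls of radii $2^{-O(K)}$ and $2^{O(K)}$. We maintain a nonsingular matrix $U$ with columns in $S$, starting from $2^{-O(K)}I$. Put

$$\Phi(y)=2^tB_x(Uy),\qquad R=\max\{\|y\|:Uy\in S\},$$

and define the positive definite matrix $\Gamma$ by $u^\top\Gamma u=\|\partial_u\Phi\|^2$.

Take a unit vector $v$ with $RUv\in S$. If $\|y\|_1\le1/2$, then $\Phi(y\pm Rv/2)\le1$, and convexity gives $|\partial_v\Phi(y)|\le2/R$. Thus $\lambda_{\min}(\Gamma)\le n^{O(1)}/R^2$.

Let the $i$th diagonal entry of $\Gamma^{-1}$ be the largest. Let $u$ be the $i$th column of $\Gamma^{-1}$ divided by this entry. Then $u_i=\|u\|_\infty=1$ and $u^\top\Gamma u\le n\lambda_{\min}(\Gamma)$. Integrating $\partial_u\Phi$ along the line through $u$, we obtain

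$$\Phi(\pm su)\le n^{O(1)}s^d/R,\qquad s\ge1. \tag{8}$$

If $2Uu\notin S$, stop. Otherwise replace the $i$th column of $U$ by $sUu$, where $s$ is the largest power of two with $sUu\in S$. This multiplies $|\det U|$ by $s$.

Let $2^D|\det U|$ be the largest determinant of a matrix with columns in $S$. Initially $D=O(nK)$, and $0\le D\le n\log R$ by Hadamard's inequality. By (8), each replacement lowers $D$ by at least

$$\max\{1,\ D/(nd)-O(\log n)\}.$$

There are therefore $O(n\log K)$ replacements. At the end, (8) gives $R\le n^{O(1)}$. By (5) and convexity, $\{v:B_x(v)\le2^{-t}\}\subset cS$. Hence $E=U/n$ satisfies (7). The norm bounds follow from (7) and the two balls. $\square$

Put $\omega=1/(8c\kappa^2)$. Fix an integer $t_0=-O(K)$ such that $\gamma(0_n)<\omega2^{-t_0}/2$.

**Lemma 3.** *Given an iterate $x$, polynomial cost and $O(\log K)$ quadratic subproblems suffice either to establish $\gamma(x)<2^{-K}$, or to find an integer $t\in[t_0,K)$ and a point $x'\in Z$ with*

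$$\frac\omega4\,2^{-t}\le p(x)-p(x')\le\gamma(x)<2^{-t}. \tag{9}$$

**Proof.** For a trial level $t$, take $E,F$ from Lemma 2 and put $g=2^tE^\top\nabla p(x)$. Minimize

$$Q(y)=g^\top y+c\|y\|^2\quad\text{subject to }x+Ey\in Z$$

to within $\omega$. For the resulting $y$, set $\lambda=1/(1+\|y\|^2)$ and $x'=x+\lambda Ey\in Z$. Since $\|\lambda y\|\le1$, (5) and (7) give

$$2^t(p(x')-p(x))=\lambda g^\top y+F(\lambda y)\le Q(\lambda y).$$

Call the level $t$ *successful* if $p(x)-p(x')\ge\omega2^{-t}/2$.

We show that $\gamma(x)\ge2^{-t}$ implies success. In this case $\bar y=E^{-1}(\bar x-x)$ satisfies $g^\top\bar y\le-1-F(\bar y)$. The feasible point $y_1=\bar y/(1+F(\bar y))$ has $g^\top y_1\le-1$ and $F(y_1)\le1$, so $\|y_1\|\le\kappa$. Hence $Q(y_1/(2c\kappa^2))\le-2\omega$ and $Q(y)\le-\omega$. It follows that

$$Q(\lambda y)\le-\lambda\omega-c(1-\lambda)^2\le-\omega/2.$$

The level $t_0$ is unsuccessful. If $K$ is unsuccessful, then $\gamma(x)<2^{-K}$. Otherwise bisection finds an unsuccessful $t$ such that $t+1$ is successful, which gives (9). $\square$

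**3.** Lemma 3 gives only linear convergence. To accelerate it we use the following structure of $B=B_{\bar x}$. The objects in Lemma 4 serve the analysis and are never computed.

**Lemma 4.** *For each $0<\delta\le1$ there is a set $\Theta\subset\mathbb R$ of at most $1+n/\delta$ points with the following property. Suppose that $T>0$ and $(t-T,t+T)\cap\Theta=\emptyset$, and put $\Lambda=n^n2^{\delta T}$. Then there are a nonsingular matrix $U$, weights $w_i\in\{1/2,1/3,\dots,1/d\}$ and a radius $\rho\le\Lambda^{O(1)}$ such that*

$$G(z)=2^tB(Uz)=\sum_\alpha G_\alpha z^\alpha$$

*satisfies*

$$G(z)>1\ \text{ if }\|z\|\ge\rho,\qquad |G_\alpha|\le\Lambda^{O(1)}2^{-T|1-w^\top\alpha|}. \tag{10}$$

**Proof.** For real $t$ put

$$S_t=\{v:B(\pm v)\le2^{-t}\},\qquad \nu_t(v)=\max_{2\le k\le d}\bigl(2^t|B_{\bar x,k}(v)|\bigr)^{1/k}.$$

If $\nu_t(v)\le1$, then $v/d\in S_t$. If $B(v)\le2^{-t}$, then $\nu_t(v)\le c$. Thus $\nu_t$ is within constant factors of the norm with unit ball $S_t$. By John's theorem there is a Euclidean norm $|\cdot|_t$ with

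$$|v|_t\le\nu_t(v)\le n^{O(1)}|v|_t.$$

Let $V(t)$ be half the logarithm of the determinant of its Gram matrix.

For a basis $v_1,\dots,v_n$ of determinant $\pm1$, put $\psi_i(t)=\log\nu_t(v_i)$. Each $\psi_i$ is convex and piecewise linear, with slopes among $1/2,\dots,1/d$. Hadamard's inequality gives $\sum_i\psi_i(t)\ge V(t)$. If the basis is orthogonal for $|\cdot|_t$, then also $\sum_i\psi_i(t)\le V(t)+\beta$, where $\beta=O(n\log n)$.

Any two Euclidean norms have a common orthogonal basis. Taking such a basis for levels $t_1<t_2$, we find that on $[t_1,t_2]$ the function $V$ exceeds its chord by at most $\beta$. We also obtain

$$-\beta\le V(t_2)-V(t_1)\le\beta+n(t_2-t_1)/2.$$

Therefore the convex envelope $\bar V$ of $V$ satisfies $\bar V\le V\le\bar V+\beta$, and its slopes lie in $[0,n/2]$. Let $\Theta$ consist of the finite numbers among

$$\sup\{t:\bar V'_+(t)\le j\delta\},\qquad j=0,1,\dots,\lfloor n/(2\delta)\rfloor.$$

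On an open interval that misses $\Theta$, the slope of $\bar V$ varies by at most $\delta$. Hence

$$V(t-T)+V(t+T)-2V(t)\le\delta T+2\beta.$$

Choose the basis to be orthogonal at both levels $t\pm T$. With $\Delta=\delta T+4\beta$ we get

$$\sum_i\bigl(\psi_i(t-T)+\psi_i(t+T)-2\psi_i(t)\bigr)+2\Bigl(\sum_i\psi_i(t)-V(t)\Bigr)\le\Delta. \tag{11}$$

All $n+1$ terms on the left are nonnegative, and $2^\Delta\le\Lambda^{O(1)}$.

Let $U$ have columns $u_i=v_i/\nu_t(v_i)$, and let $w_i$ be the right slope of $\psi_i$ at $t$. In the norm $|\cdot|_t$ these columns have length at most one. By (11) they span a volume of at least $2^{-\Delta/2}$. Cramer's rule and Hadamard's inequality give $|z_i|\le2^{\Delta/2}|Uz|_t$. Since $G(z)\le1$ implies $|Uz|_t\le c$, the first assertion of (10) follows.

The two numbers $\psi_i(t\pm T)-\psi_i(t)\mp w_iT$ are nonnegative, and by (11) their sum is at most $\Delta$. Thus $\nu_{t\pm T}(u_i)\le2^{\pm w_iT+\Delta}$. By convexity,

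$$0\le G(z)\le2^{\mp T}\quad\text{on the box}\quad |z_i|\le\frac{2^{\mp w_iT-\Delta}}{nd}.$$

Rescaling the box to the unit cube gives $|G_\alpha|\le\Lambda^{O(1)}2^{\mp T(1-w^\top\alpha)}$ for both signs. $\square$

We now define the *long step*. Its input is an iterate $x$, an integer $t\in[t_0,K)$ with $\gamma(x)\le2^{-t}$, and a positive integer $\tau=O(K)$. Put $\sigma=2^{-\tau}$ and take $E,F$ from Lemma 2.

First find the matrix $M$ and the vector $a$ that solve the linear least squares problem

$$\min_{M,a}\ \bigl\|\bigl[(My+a)^\top\nabla F(y)-F(y)\bigr]\bigr\|^2+\sigma^{2d}\bigl(\|M\|^2+\|a\|^2\bigr). \tag{12}$$

Here $\|M\|$ is the Frobenius norm. If $M$ is singular, or if $\hat y=-M^{-1}a$ has norm greater than $1/\sigma$, return $x$.

Otherwise let $P_2$ be the second-order Taylor polynomial of $P(y)=2^t\gamma(x+Ey)$ at $\hat y$. Its unknown additive constant does not affect the computation. Put $J(y)=\|[\partial_{y-\hat y}F]\|$, and minimize

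$$Q(y)=P_2(y)+\sigma\|y-\hat y\|^2+\sigma^{-1}J(y)^2\quad\text{subject to }x+Ey\in Z \tag{13}$$

to within $\sigma$. This is a quadratic subproblem. If $y''$ is the result, return $x''=x+Ey''$.

**Lemma 5.** *There are $\delta=n^{-O(1)}$ and $\tau_0=n^{O(1)}$ with the following property. Let $\tau\ge\tau_0$ and $T=d\cdot d!\cdot\tau$, and suppose that $(t-T,t+T)$ misses the set $\Theta$ of Lemma 4. Then the long step returns a point with $\gamma(x'')\le2^{-t-\tau/2}$.*

**Proof.** We write $r\lesssim r'$ if $r\le\Lambda^qr'$ with an exponent $q=n^{O(1)}$ that is independent of $\delta$ and $\tau$. Let $q_0$ bound all exponents that occur below, and choose

$$\delta=\frac1{4q_0\,d\cdot d!},\qquad \tau_0=\lceil4q_0n\log n\rceil.$$

Then $\Lambda^{q_0}\le\sigma^{-1/2}$. Hence $r\lesssim\sigma$ implies $r\le\sigma^{1/2}\le1/2$.

*Coordinates.* Take $U,w,G,\rho$ from Lemma 4 and define $z$ by $x+Ey=\bar x+Uz$. By (4) and (10), $\|U^{-1}(x-\bar x)\|\lesssim1$. By (4) and (6), each of $2^tB(v)$ and $2^tB_x(v)$ is at most $c$ times one plus the other. Together with (7), (10) and convexity, this gives $\|U^{-1}E\|,\|E^{-1}U\|\lesssim1$.

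Under this change of variables, $F$ and $G$ differ by an affine function. Affine functions remain affine under the change of variables and under differentiation along an affine vector field. Thus both terms of (12) can be estimated in either coordinate system, up to factors $\lesssim1$.

*The Euler identity.* Let $G^0$ consist of the monomials of $G$ with weight $w^\top\alpha=1$. Every other weight differs from one by at least $1/d!$. Hence (10) gives

$$\|G\|\lesssim1,\qquad\|G-G^0\|\lesssim\sigma^d.$$

For $W=\operatorname{diag}(w)$ we have $(Wz)^\top\nabla G^0=G^0$, so the field $Wz$ has value $\lesssim\sigma^{2d}$ in (12). Write the optimal field of (12) in the coordinates $z$ as $Nz+e$. Then

$$\|N\|,\|e\|\lesssim1,\qquad\bigl\|[(Nz+e)^\top\nabla G-G]\bigr\|\lesssim\sigma^d. \tag{14}$$

*The constant term.* We claim that

$$\|[\partial_eG]\|\lesssim\sigma. \tag{15}$$

By (14), the field $\zeta=(N-W)z+e$ satisfies $\|[\zeta^\top\nabla G^0]\|\lesssim\sigma^d$. For $\theta\in\{1/2,\dots,1/d\}$, let $e_\theta$ retain the entries $e_i$ with $w_i=\theta$. Let $N_\theta$ retain the entries $N_{ij}$ with $w_i-w_j=\theta$. All other entries are set to zero. Put $\zeta_\theta=N_\theta z+e_\theta$. Then $\zeta_\theta^\top\nabla G^0$ is exactly the part of weight $1-\theta$ of $\zeta^\top\nabla G^0$.

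If $\theta=1/2$, then $N_\theta=0$, and so $\|[\partial_{e_\theta}G^0]\|\lesssim\sigma^d$.

Let $\theta<1/2$. No constant or linear monomial has weight $1-\theta$, so $\|\zeta_\theta^\top\nabla G^0\|\lesssim\sigma^d$. The trajectory of $\zeta_\theta$ from the origin is

$$z(s)=\sum_{j\ge1}\frac{s^j}{j!}N_\theta^{j-1}e_\theta.$$

Its $j$th term is supported on the coordinates of weight $j\theta$. Thus the sum has at most $d/2$ terms, $\|z(s)\|\lesssim1$ on $[0,1]$, and $\|e_\theta\|\le\|z(1)\|$. Integrating the derivative of $G^0$ along the trajectory, and replacing $G^0$ by $G$, gives $G(z(1))\lesssim\sigma^d$. In particular, $\|z(1)\|<\rho$.

For $0<\|z\|\le\rho$, (5) and (10) give

$$1<G(\rho z/\|z\|)\le c(\rho/\|z\|)^dG(z).$$

Therefore $\|e_\theta\|\le\|z(1)\|\lesssim\sigma$. Summing over $\theta$ proves (15).

*The zero of the field.* The polynomial $(Nz)^\top\nabla G-G$ has no affine part. By (14) and (15),

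$$\|(Nz)^\top\nabla G-G\|\lesssim\sigma. \tag{16}$$

For $\|z\|=\rho$ it follows that $(Nz)^\top\nabla G(z)\ge1/2$, while $\|\nabla G(z)\|\lesssim1$. Hence $N$ is invertible and $\|N^{-1}\|\lesssim1$.

Differentiate the polynomial in (16) along a vector $v$. The result is

$$\partial_{Nv}G+(Nz)^\top\nabla\partial_vG-\partial_vG.$$

The operator $(Nz)^\top\nabla$ preserves the degree of each homogeneous part, so

$$\|[\partial_{Nv}G]\|\lesssim\|[\partial_vG]\|+\sigma\|v\|.$$

Starting from (15), we obtain $\|[\partial_{N^je}G]\|\lesssim\sigma$ for $0\le j<n$. By the Cayley–Hamilton theorem, $N^{-1}$ is a combination of these powers of $N$ with coefficients of modulus $\lesssim1$. Thus $\hat z=-N^{-1}e$ satisfies $\|\hat z\|\lesssim1$ and $\|[\partial_{\hat z}G]\|\lesssim\sigma$.

The point $\hat z$ corresponds to $\hat y$, and $z=0_n$ corresponds to $\bar y=E^{-1}(\bar x-x)$. Consequently

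$$\|\hat y\|,\|\bar y\|\lesssim1,\qquad J(\bar y)\lesssim\sigma. \tag{17}$$

In particular, the long step reaches (13).

*The quadratic minimization.* By (4) and (10), there is $\rho_1\lesssim1$ such that $P(y)>1$ at all feasible $y$ with $\|y-\bar y\|=\rho_1$. For $h=y-\hat y$ we have $\partial_h^3P=\partial_h^2[\partial_hF]$. Taylor's formula therefore gives a number $C\lesssim1$ with

$$|P(y)-P_2(y)|\le CJ(y)\quad\text{for }\|y-\bar y\|\le\rho_1.$$

Since $P(\bar y)=0$, (17) implies $Q(\bar y)\lesssim\sigma$. Within the same ball,

$$P(y)\le Q(y)+CJ(y)-J(y)^2/\sigma\le Q(y)+C^2\sigma/4.$$

The function $Q$ is convex, so $Q\le Q(\bar y)+\sigma$ on the feasible segment $[\bar y,y'']$. Hence $P\lesssim\sigma$ on the part of this segment in the ball, and the segment cannot reach the boundary sphere. It follows that $P(y'')\le\sigma^{1/2}$. $\square$

**Theorem 1.** *Let $d$ be fixed, let $p$ satisfy (3), and let $Z$ be a closed convex set containing $0_n$. A point $x\in Z$ with $p(x)-\min_Zp\le2^{-K}$ can be found with a number of arithmetic operations and quadratic subproblems that is polynomial in $n$ and $\log K$.*

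**Proof.** Start at $0_n$. In each iteration apply Lemma 3, and stop if it establishes the required accuracy. Otherwise perform the long step for every power of two $\tau$ with $1\le\tau\le K-t_0$. Move to the best of the points obtained, including $x'$.

Put $s=-\log\gamma(x)$. By (9), $t<s\le t+O(\log n)$, and every iteration increases $s$ by at least $n^{-O(1)}$.

For $s\in[t_0,K]$, let $D$ be the distance from $s$ to $\Theta\cup\{t_0,K\}$. Suppose that $D$ exceeds a suitable $D_0=n^{O(1)}$. Then Lemma 5 applies to the largest power of two $\tau$ with $d\cdot d!\cdot\tau\le D/2$. In this case $s$ increases by at least a fixed fraction of $D$.

Between consecutive points of $\Theta\cup\{t_0,K\}$, the distance of $s$ from the left end therefore grows geometrically, and then its distance from the right end decreases geometrically. This takes $O(\log K)$ iterations. Another $n^{O(1)}$ iterations are spent within $D_0$ of the ends. There are $n^{O(1)}$ such intervals.

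Once $s\ge K$, at most $n^{O(1)}$ iterations remain, because (9) forces $s\le K+O(\log n)$. $\square$

**Remark 1.** *For $Z=\mathbb R^n$, a quadratic subproblem is a system of linear equations. In this case Theorem 1 needs no oracle and no result on LP.*

**4.** For $Z=\mathbb R^n_+$ we must solve the quadratic subproblems with the same logarithmic dependence on $K$.

**Lemma 6.** *A quadratic subproblem on $\mathbb R^n_+$ can be solved at polynomial cost if solving an LP with $n$ variables and $O(n)$ constraints counts as one operation.*

**Proof.** Write $K$ for $K'$. Let $\bar x$ minimize $\frac12x^\top Cx+q^\top x$ on $\mathbb R^n_+$, and put

$$s(x)=Cx+q,\quad \bar s=s(\bar x),\quad Y=\{x\ge0_n:s(x)\ge0_n\},\quad\varphi(x)=x^\top s(x).$$

The Kuhn–Tucker conditions say that $\bar x\in Y$ and $\varphi(\bar x)=0$. With $\|h\|_C^2=h^\top Ch$,

$$\varphi(x)=\bar s^\top x+\bar x^\top s(x)+\|x-\bar x\|_C^2. \tag{18}$$

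On $Y$ all three terms are nonnegative, and $\varphi$ bounds the error in the objective. Factor $C$ by symmetric Gaussian elimination and round the square roots of the pivots up to powers of two. This gives a matrix $D$ with $\|h\|_C\le\|Dh\|\le2\|h\|_C$.

We maintain an integer $t$, a point $y\in Y$ with $\varphi(y)\le4^{-t}$, and positive bounds

$$\bar x_i\le\xi_i,\qquad \bar s_i\le\eta_i,\qquad \xi_i\eta_i=4n\,4^{-t}. \tag{19}$$

Since $\|\bar x\|,\|\bar s\|\le2^{O(K)}$, one LP provides a start with $t=-O(K)$ and $\xi_i=2^{-t}$. We stop when $t\ge K$.

The function $\ell(x)=\varphi(x)-\|x-y\|_C^2$ is affine. By (18), the polytope

$$\Pi=\{x\in Y:\ell(x)\le0,\ \|D(x-y)\|_\infty\le2^{1-t}\}$$

contains $\bar x$. On $\Pi$ we have $\varphi(x)\le\|x-y\|_C^2\le4n\,4^{-t}$.

A *short round* increases $t$ by one. For any $x\in\Pi$ and $\lambda=1/(32n)$,

$$\varphi(y+\lambda(x-y))\le(1-\lambda)\varphi(y)+\lambda4^{-t}/8.$$

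So $O(n)$ such steps, each with its own $\Pi$, give $\varphi(y)\le4^{-t-1}$.

After any round that increases $t$ by $T$, compute $\hat\xi_i=\max_\Pi x_i$ for the new $y,t$. Consider the two conditions $\bar x_i\le\xi$ and $\bar s_i\xi\le4n\,4^{-t}$ on a number $\xi$. By (18), $\hat\xi_i$ satisfies both. The old $\xi_i$ satisfies the first, and $4^{-T}\xi_i$ satisfies the second. Hence the projection of $\hat\xi_i$ onto $[4^{-T}\xi_i,\xi_i]$ satisfies both.

Take this projection as the new $\xi_i$, and define $\eta_i$ by (19). Neither bound increases, and one of them decreases by a factor of at least $2^T$. Mark one such bound in each pair.

Now use LP to seek $x\in Y$ with $x_i\le\xi_i$ and $s_i(x)\le\eta_i$, where every marked bound is temporarily divided by $4n^24^{2T}$. Such a point has $\varphi(x)\le4^{-t-2T}$. If it exists, it becomes $y$, and this round increases $t$ by $2T$. If it does not, record a failure and perform a short round. The first round is also short.

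At a failure, $\bar x$ violates one of the tightened bounds. The corresponding component of $(\bar x,\bar s)$ is positive. Let $R\ge0$ be the logarithm of the ratio of its bound in (19) to its value. Then $R<4T+\log(4n^2)$, and the preceding round decreased $R$ by at least $T$. Thus that round decreased $1+R$ by a factor of at least

$$1+\frac1{5+\log(4n^2)}.$$

The number $R$ never increases, and it is $O(K)$ at the first failure charged to this component. Each of the $2n$ components is therefore charged $O(\log n\log K)$ times. Between failures $T$ doubles, so there are $O(\log K)$ rounds between them. $\square$

**5.** We return to (1) and use three known results.

(A) An LP with real data can be solved, or recognized as infeasible or unbounded, by a deterministic algorithm whose number of operations is polynomial in the dimensions. The operations on the data are $+,-,\times,/$ and comparisons, with constants $0,1$. We use the statement in the preprint [2, Theorem 1], which credits the first such algorithm to OpenAI (2026).

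(B) A convex polynomial that is bounded below on a nonempty polyhedron attains its minimum there [3].

(C) Let a subset of $\mathbb R$ be defined by a formula with a bounded number of quantifier blocks and $N$ variables. Let its polynomials have bounded degree and integer coefficients of at most $l$ bits. Then every nonzero boundary point $r$ of the subset satisfies $\bigl|\log|r|\bigr|\le l\,2^{N^{O(1)}}$. This follows from quantifier elimination [4, Theorem 14.16] and Cauchy's bound on roots.

**Theorem 2.** *Fix $d$. Let $A,b$ be rational, and let $f,r$ be rational polynomials of degree at most $d$, with $f$ convex on $\mathbb R^n$. Let $L\ge n+m$ be the binary length of these data. Then:*

1) *in $L^{O(1)}$ arithmetic operations one can decide whether (1) is infeasible, unbounded or solvable;*

2) *if (1) is solvable, then for every positive integer $k$ one can compute a point within $2^{-2^k}$ of $x_*$ in $(L+k)^{O(1)}$ operations;*

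3) *if (1) is solvable, then in $L^{O(1)}$ operations one can decide whether $r(x_*)$ is negative, zero or positive. In particular, one can compare $f_*$ exactly with a given rational number and find the support of $x_*$.*

*Without (A), the same bounds hold if solving an LP of polynomial dimensions counts as one operation.*

**Proof.** Feasibility is an LP, so assume $X\ne\emptyset$. Let $X(\mu)$ be the set of points that solve (2) to within $\mu^2$ in value. For $\mu\le1$, the polynomial $p_\mu$ satisfies (3) with $K=O(L+\log(1/\mu))$. By Theorem 1, Lemma 6 and (A), a point of $X(\mu)$ can be found in a number of operations polynomial in $L$ and $\log K$.

Suppose that (1) is solvable. The constraints are linear, so there is a multiplier $u_*$ with $f(x)+u_*^\top(b-Ax)\ge f_*$ on $\mathbb R^n_+$. For $x\in X(\mu)$ this gives

$$f_*-\mu^2\|u_*\|^2+\frac{\|b-Ax\|^2}{4\mu^2}+\mu\|x\|^2\le p_\mu(x)\le f_*+\mu\|x_*\|^2+\mu^2.$$

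As $\mu\to0$, we obtain $b-Ax\to0_m$, $\limsup\|x\|\le\|x_*\|$ and $\limsup f(x)\le f_*$. Thus $X(\mu)$ shrinks to $x_*$, and the value of (2) tends to $f_*$. If (1) is not solvable, then it is unbounded by (B), and the value of (2) tends to $-\infty$.

The conditions "$x=x_*$" and "$x\in X(\mu)$" can each be written with one universal block of $n$ variables. In the solvable case, (C) therefore gives an a priori number $\Omega=2^{2^{L^{O(1)}}}$ such that

$$|f_*|\le\Omega,\qquad\|x_*\|\le\Omega,\qquad r(x_*)=0\ \text{ or }\ |r(x_*)|\ge1/\Omega. \tag{20}$$

Consider the set of $\mu>0$ for which $X(\mu)$ contains a point farther than $2^{-2^k}$ from $x_*$. It is bounded away from zero. It is defined by a formula of the type in (C), with $N=O(n)$ and $l=2^{O(k)}L^{O(1)}$. Hence it misses an interval $(0,\mu_*]$, where

$$\mu_*=2^{-2^{(L+k)^{O(1)}}}$$

depends only on $L$, $k$ and $d$. Solving (2) once with $\mu=\mu_*$ proves 2).

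For all small $\mu$, the value of (2) exceeds $-\Omega-1$ in the solvable case and is below $-\Omega-3$ in the unbounded case. By (C), this holds for all positive $\mu\le2^{-2^{L^{O(1)}}}$. Comparing the computed value with $-\Omega-2$ proves 1).

Finally, (20) bounds the Lipschitz constant of $r$ on the unit ball around $x_*$ by $2^{2^{L^{O(1)}}}$. Assertion 2) with $k=L^{O(1)}$ therefore approximates $r(x_*)$ to within $1/(3\Omega)$. By (20), this determines its sign. $\square$

**6.** PosSLP is the following problem [5]. One is given a program

$$a_0=1,\qquad a_l=a_j\circ a_k\quad(j,k<l,\ \ l=1,\dots,N),$$

in which each operation is $+$, $-$ or $\times$. One must decide whether $a_N>0$.

**Theorem 3.** *For each fixed $d\ge4$, deciding whether $f_*\le0$ in (1), for rational data and $f$ promised to be convex on $\mathbb R^n$, is equivalent to PosSLP under polynomial-time Turing reductions. PosSLP reduces to this problem already for $d=4$ and $m=1$. Only the reduction to PosSLP uses (A).*

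**Proof.** Represent each number in the algorithm of Theorem 2 by programs for its numerator and denominator, and answer comparisons by PosSLP. This gives the reduction to PosSLP.

For the converse, we first simulate the program by the function $\phi(t)=t^2/(1+t^2)$, using small coefficients. The simulation has $M=O(N^2)$ evaluations $v_j=\phi(t_j)$, where each $t_j$ is an affine form in $v_1,\dots,v_{j-1}$. Put $\lambda=1/(26M)$.

Apply $v\mapsto\phi(\lambda v)$ to $1/2$ a total of $3N+5$ times. The result $\epsilon_0$ satisfies $0<\epsilon_0\le2^{-2^{3N+5}}$. Define $\epsilon_{l+1}=\lambda^2\epsilon_l^2$. At level $l$ we hold values $\epsilon_l\tilde a_0,\dots,\epsilon_l\tilde a_l$ with $|\tilde a_j-a_j|\le e_l$, starting from $e_0=0$.

Each of $a_0,\dots,a_{l+1}$ is a product of the form $a_0a_j$, $a_ja_k$ or $a_0(a_j\pm a_k)$ with $j,k\le l$. We evaluate it from the corresponding scaled factors $u,v$ as

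$$\tfrac14\bigl(\phi(\lambda(u+v))-\phi(\lambda(u-v))\bigr).$$

Put $R=2^{2^N+1}$, so that $|a_j|+1\le R$. Since $0\le t^2-\phi(t)\le t^4$, we may take

$$e_{l+1}=8Re_l+64R^4\epsilon_0^2$$

as long as $e_l\le1$. It follows that $e_N\le(8R)^N64R^4\epsilon_0^2<1/4$. The final linear form

$$t_{\rm out}=\epsilon_N(2\tilde a_N-\tilde a_0)$$

in the $v_j$ is therefore positive if $a_N>0$ and negative otherwise. In each $t_j$, the moduli of the coefficients of the variables sum to at most $3\lambda$.

Next we encode the simulation by a convex quartic. Take variables $z\in\mathbb C^M=\mathbb R^{2M}$, substitute $v_j=(1-\operatorname{Re}z_j)/2$ in all these forms, and put

$$r_j=z_j(1-\mathrm it_j)-(1+\mathrm it_j),\qquad f(z)=(\|z\|^2-M)^2+16M\sum_j|r_j|^2.$$

The equations $r_j=0$ determine $z_1,z_2,\dots$ successively. They give $|z_j|=1$ and $v_j=\phi(t_j)$. Thus $f\ge0$ has exactly one zero, and this zero encodes the simulation.

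To prove convexity, let primes denote derivatives in a direction $h$, and put $s_j=|1-\mathrm it_j|\ge1$. Then

$$|t_j'|\le2\lambda\|h\|,\qquad |r_j|\le s_j(|z_j|+1),$$

$$r_j'=h_j(1-\mathrm it_j)-\mathrm it_j'(z_j+1),\qquad r_j''=-2\mathrm ih_jt_j'.$$

Consequently

$$\tfrac12(|r_j|^2)''\ge|r_j'|^2-|r_j||r_j''|\ge\tfrac14s_j^2|h_j|^2-5(t_j')^2(|z_j|+1)^2.$$

Summing over $j$ and using $640M\lambda^2\le1$, we obtain

$$\tfrac12f''\ge\bigl(2(\|z\|^2-M)+4M-640M\lambda^2(\|z\|^2+M)\bigr)\|h\|^2\ge M\|h\|^2.$$

Add one to each real coordinate of $z$, so that the zero of $f$ lies in the positive orthant. Introduce one more nonnegative variable $x_0$ and the single equation $x_0=t_{\rm out}$. If $a_N>0$, the zero of $f$ is feasible and $f_*=0$. Otherwise it is infeasible, and coercivity of $f$ in $z$ gives $f_*>0$. $\square$

**Remark 2.** *The bounds above are not strongly polynomial, and they do not give polynomial time on a Turing machine. By Theorem 3, a polynomial-time algorithm for the comparison problem exists if and only if one exists for PosSLP. The proof does not cover nonlinear constraints, growing degree, or polynomials that are convex only on $X$.*

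**Remark 3.** *Convex quadratic programs are exactly solvable in polynomial time [6], and data-independent bounds for separable ones with small integer matrices appear in [7]. Lemma 6 is auxiliary, and no novelty is claimed for degree two. For higher degrees the closest result is [8], which approximates the optimal value to within $2^{-K}$ in time polynomial in the input length and $K$. Exact comparison was known to belong to the existential theory of the reals. We know of no earlier polynomial bound on its arithmetic complexity, even for quartics without constraints. The passage from doubly exponential accuracy to an exact decision was used for sums of square roots in [9] and for probabilistic polynomial systems in [10]. PosSLP-hardness of semidefinite programming was proved in [11], also by means of circuits built from squarings.*

**Remark 4.** *Inequalities such as those of Lemma 1 are standard for convex hypersurfaces of finite type [12]. The existence of a weighted homogeneous principal part at a point is due to Schulz [13]. Lemma 4 is a quantitative form of this fact that covers all levels at once. Lemma 2 uses the simplex enlargement of [14], and the coordinate bounds of Lemma 6 follow the max central path of [15]. Deflation [16] restores quadratic convergence near a singular solution, but it is a local technique, whereas the bound of Theorem 1 is global.*
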